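# Necessary and Sufficient Conditions for the Existence of Stabilizing Step Sizes in Sequential Gradient Descent with Rank-Deficient Costs

Claude

*Autonomous unpublished manuscript*

*Abstract—* **Excitation conditions for gradient-based identification describe when a prescribed step-size sequence works. This paper determines exactly when stabilizing step sizes exist. For the normalized gradient iteration, which for scalar-output least squares is ordinary gradient descent, they exist if and only if every zero-regret sequence of finite length converges to the true parameters. The criterion extends to random costs and any amount of foresight when length is replaced by predictable length. If it holds, step sizes in $[0,2]$ suffice. If it fails, no uniformly stable method that updates along the current regressor can identify the parameters. For general quadratic costs, an explicit randomized online rule is shown to succeed whenever, for some $p>2$, every sequence with bounded regret and finite $p$-variation converges to the true parameters. No online step-size rule attains $p=2$.**

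## I. Introduction and Problem Statement

### A. Background on Gradient-Based Identification

In online identification, each measurement supplies a cost that is minimized by the true parameters, and usually by many other points. Bruce and Bernstein [1] studied the method that takes one gradient step on each cost. For quadratic costs, they proved global asymptotic stability (GAS) under a persistency condition on windows of bounded length. They also observed that a sequence with zero regret may diverge, so that regret bounds alone cannot settle the stability question.

Persistent excitation characterizes uniform asymptotic stability of gradient estimators [2], [3], but convergence is possible without it. Weaker conditions are given in [4–7]. The window tests in [5–7] require divergence of a series whose terms are at best linear in the smallest eigenvalue of a Gramian. For recursive least squares (RLS), necessary and sufficient regressor conditions are given in [8].

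These results take the gain as given, although the step sizes are chosen by the designer. When gradient descent fails, they do not reveal whether the cause is the tuning or the data. The present paper resolves this question, and the answer is expressed in terms of regret. *The only obstruction to identification is a zero-regret sequence that reaches a wrong limit along a path of finite length.* We are not aware of an earlier characterization of the cost sequences that admit stabilizing step sizes.

The rest of this section formulates the problem. Section II contains preliminary results, and Section III proves the characterization (Theorem 1). Section IV treats short steps, online rules, and nonquadratic costs. The examples in Section V show that the exponents in the step-size results are sharp.

### B. Notation and Terminology

Let $\mathbb N_0\triangleq\{0,1,\dots\}$. We write $\mathbf S^n$ and $\mathbf N^n$ for the symmetric and the positive-semidefinite $n\times n$ matrices, and $\mathcal R(A)$, $\mathcal N(A)$, $A^+$ for range, null space, and pseudoinverse. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_{\rm F}$. Homogeneity refers to positive scalars, and $\Delta z_k\triangleq z_{k+1}-z_k$.

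For $p\ge1$, the sequence $(z_k)$ has *finite $p$-variation* if
$$\sup_{k_0<k_1<\cdots}\ \sum_i\|z_{k_{i+1}}-z_{k_i}\|^p<\infty .$$
Such a sequence converges. For $p=1$, it has *finite length*.

The equilibrium of a linear system with transition matrices $\Phi(k,s)$ is called *GAS* if
$$\sup_{k\ge s\ge0}\|\Phi(k,s)\|<\infty,\qquad \lim_{k\to\infty}\Phi(k,s)=0\ \text{ for all } s\in\mathbb N_0 .$$
Thus stability is uniform in the initial time, as it is under the hypotheses of [1], whereas attractivity need not be.

### C. Costs and Information

We make two assumptions.

**A1.** *There exist $x^*\in\mathbb R^n$ and $(A_k)\subset\mathbf N^n\setminus\{0\}$ such that*
$$J_k(x)=J_k(x^*)+\tfrac12(x-x^*)^{\rm T}A_k(x-x^*).$$

**A2.** *The information available at step $k$ is described by a filtration $(\mathcal F_k)$, and $A_k$ is $\mathcal F_k$-measurable. The costs are not affected by the step sizes.*

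If $\mathcal F_k=\sigma(A_0,\dots,A_k)$, then the designer operates online. Larger filtrations model look-ahead, side information, and randomization. A one-point probability space models a deterministic sequence that is known in advance.

Define $\mathbb E_k\triangleq\mathbb E[\,\cdot\,|\mathcal F_k]$ and
$$L_k\triangleq\lambda_{\max}(A_k),\qquad B_k\triangleq A_k/L_k,\qquad P_k\triangleq A_k^+A_k .$$
None of the rules constructed below uses $x^*$. We therefore take $x^*=0$ in all proofs and examples.

### D. The Step-Size Design Problem

The gradient iteration of [1] and its normalized form are
$$x_{k+1}=x_k-\mu_k\nabla J_k(x_k),\tag{1}$$
$$x_{k+1}=x_k-\gamma_kA_k^+\nabla J_k(x_k).\tag{2}$$
Their one-step error matrices are $I-\mu_kA_k$ and $I-\gamma_kP_k$. If the nonzero eigenvalues of $A_k$ are equal, then (2) is (1) with $\mu_k=\gamma_k/L_k$. This includes every scalar-output least squares cost $\frac12(y_k-\phi_kx)^2$.

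We consider two problems.

**P1.** *Under A1–A2, determine necessary and sufficient conditions for the existence of adapted step sizes that make $x^*$ an almost surely GAS equilibrium of (2).*

**P2.** *Find a single online rule for (1) that uses no model of the data and yields GAS under a condition that is as weak as possible.*

### E. Relationship with Regret and Convex Body Chasing

The sequence $(z_k)$ has *zero regret* if $z_k$ minimizes $J_k$ for every $k$, that is, $P_k(z_k-x^*)=0$. It has *bounded regret* if
$$\sum_{k=0}^\infty\frac{J_k(z_k)-J_k(x^*)}{L_k}<\infty .\tag{3}$$
Connections between regret and adaptive control are discussed in [9], [10]. Path length is the usual measure of a moving comparator in online optimization [11]. We need the following version for random sequences.

*Definition 1:* An adapted sequence $(z_k)$ of square-integrable random vectors has *finite predictable length* if
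$$\sum_{k=0}^\infty\mathbb E\left[\|\mathbb E_k\Delta z_k\|+\|\Delta z_k\|^2\right]<\infty .\tag{4}$$

By the Doob decomposition, such a sequence is the sum of an $L^2$-bounded martingale and a sequence of finite expected length. It therefore converges almost surely. For deterministic sequences, (4) is equivalent to finite length.

Finding a short path through a sequence of convex sets is the problem of convex body chasing. The solutions in [12–14] use Steiner points, which are averages whose motion is controlled by a monotone quantity. We adapt this idea to a matrix-valued average of the value function of the step-size problem. The stochastic form of the result is analogous to the link between semimartingales and absence of arbitrage [15].

## II. Preliminary Results

*Proposition 1:* Suppose that all one-step matrices have norm at most 1 and that there exist deterministic times $N_1<N_2<\cdots$ such that $\mathbb E\|\Phi(N_{i+1},N_i)\|_{\rm F}^2\le2^{-i}$. Then the equilibrium is almost surely GAS.

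*Proof.* The expectations are summable, so $\Phi(N_{i+1},N_i)\to0$ almost surely. If $s\le N_i$ and $k\ge N_{i+1}$, then $\|\Phi(k,s)\|\le\|\Phi(N_{i+1},N_i)\|$. □

Let $\mathcal V$ be the set of functions $V\colon\mathbb R^{n\times n}\to[0,\infty)$ that are homogeneous of degree 2, satisfy $V(X)\le\|X\|_{\rm F}^2$, and are 2-Lipschitz on the Frobenius unit ball. This set is convex, and it is compact for uniform convergence on the ball. For a nonzero orthogonal projector $P$ and $W\in\mathcal V$, define
$$(\mathcal M_PW)(X)\triangleq\min_{\gamma\in[0,2]}W\big((I-\gamma P)X\big).\tag{5}$$
Since $\|I-\gamma P\|\le1$, we have $\mathcal M_PW\in\mathcal V$. The choice $\gamma=0$ shows that $\mathcal M_PW\le W$.

Let $\Gamma$ be the standard Gaussian measure on $\mathbb R^{n\times n}$, let $q\triangleq n^3$, and define the linear maps
$$m(h)\triangleq\int h\,{\rm d}\Gamma,\qquad Z(h)\triangleq\int h(X)\,(XX^{\rm T}-n^2I)\,{\rm d}\Gamma(X).$$

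*Lemma 1:* The following statements hold.

*i)* If $h\ge0$ is continuous and homogeneous of degree $2q$, then
$$m(h)\le\lambda_{\max}(Z(h))\le\|Z(h)\|\le2q\,m(h).\tag{6}$$

*ii)* If $h=(\mathcal M_PW)^q$ with $W\in\mathcal V$, and $f\colon\mathbb R\to\mathbb R$ vanishes on $(-\infty,0]$, then $Pf(Z(h))=0$.

*Proof.* Let $M\triangleq\int h(X)XX^{\rm T}{\rm d}\Gamma\in\mathbf N^n$, so that $Z(h)=M-n^2m(h)I$. Integration in polar coordinates gives $\operatorname{tr}M=(n^2+2q)m(h)$. Hence the eigenvalues of $Z(h)$ lie in $[-n^2m(h),2q\,m(h)]$, and their mean is $(n+n^2)m(h)$. This proves *i)*.

To prove *ii)*, let $\Pi\triangleq I-P$. By (5), for all $t\in\mathbb R$,
$$h(\Pi X+tPX)=\min_{|\tau|\le|t|}W(\Pi X+\tau PX)^q .\tag{7}$$
The right side is even in $t$. Thus $h$, like $\Gamma$, is invariant under $X\mapsto(I-2P)X$. It follows that $(I-2P)M(I-2P)=M$, so $Z(h)$ commutes with $P$.

Under $\Gamma$, the quantities $\Pi X$, $\rho\triangleq\|PX\|_{\rm F}$, and $PX/\rho$ are independent, and $\rho^2$ has mean $n\operatorname{rank}P\le n^2$. By (7), $h$ is nonincreasing in $\rho$ when the other two quantities are fixed. A nonincreasing and a nondecreasing function of one random variable have nonpositive covariance. Therefore
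$$\operatorname{tr}(PMP)=\int h\rho^2\,{\rm d}\Gamma\le n^2m(h).$$
Since $PMP\in\mathbf N^n$, it follows that $Z(h)$ is negative semidefinite on its invariant subspace $\mathcal R(P)$. Hence $f(Z(h))P=0$, and transposition completes the proof. □

*Lemma 2:* Let $f\colon\mathbb R\to\mathbb R$ be smooth and compactly supported. Then $Z\mapsto f(Z)$ is Lipschitz on $\mathbf S^n$. Furthermore, if $(Z_k)\subset\mathbf S^n$ is adapted and uniformly bounded, and $\sum_k\mathbb E\|\mathbb E_k\Delta Z_k\|<\infty$, then each column of $(f(Z_k))$ has finite predictable length.

*Proof.* Fourier inversion gives $f(Z)=\int\hat f(t)e^{{\rm i}tZ}{\rm d}t$, where $\hat f$ decays rapidly. By Duhamel's formula, the first and second derivatives of $Z\mapsto e^{{\rm i}tZ}$ on $\mathbf S^n$ are bounded by $|t|$ and $t^2$. Thus $Z\mapsto f(Z)$ has bounded first and second derivatives. By Taylor's theorem, there exists $C$ such that
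$$\|\Delta f(Z_k)\|\le C\|\Delta Z_k\|,\qquad \|\mathbb E_k\Delta f(Z_k)\|\le C\left(\|\mathbb E_k\Delta Z_k\|+\mathbb E_k\|\Delta Z_k\|^2\right).$$
Finally, summing the identity
$$\mathbb E\|\Delta Z_k\|_{\rm F}^2=\mathbb E\|Z_{k+1}\|_{\rm F}^2-\mathbb E\|Z_k\|_{\rm F}^2-2\,\mathbb E\operatorname{tr}(Z_k\mathbb E_k\Delta Z_k)$$
shows that $\sum_k\mathbb E\|\Delta Z_k\|^2<\infty$. □

## III. Global Asymptotic Stability

The necessity part of the main result applies to a much larger class of methods than (2).

*Definition 2:* A *range-restricted method* assigns to each $s\in\mathbb N_0$ and $\xi\in\mathbb R^n$ a sequence $(x_k^{s,\xi})_{k\ge s}$ such that $x_s^{s,\xi}=\xi$, the vector $x_{k+1}^{s,\xi}$ is $\mathcal F_k$-measurable, and $\Delta x_k^{s,\xi}\in\mathcal R(A_k)$. The method *identifies $x^*$ stably* if, for each $\xi$, almost surely,
$$\sup_{k\ge s\ge0}\|x_k^{s,\xi}\|<\infty,\qquad\lim_{k\to\infty}x_k^{s,\xi}=x^*\ \text{ for all } s .$$

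The class includes (1) and (2) with arbitrary real step sizes, which may depend nonlinearly on all past data and iterates. It does not include RLS or momentum methods. The next result answers **P1**.

*Theorem 1:* Under **A1–A2**, the following statements are equivalent.

*i)* There exists an adapted sequence $(\gamma_k)\subset[0,2]$ such that $x^*$ is almost surely a GAS equilibrium of (2).

*ii)* Some range-restricted method identifies $x^*$ stably.

*iii)* Every zero-regret sequence with finite predictable length converges almost surely to $x^*$.

*Proof.* Clearly *i)* implies *ii)*.

Assume *ii)*. Let $(z_k)$ be a zero-regret sequence satisfying (4), with limit $z_\infty$. Fix $\xi$, and write $x_k=x_k^{s,\xi}$. Since $z_k\in\mathcal N(A_k)$ is orthogonal to $\Delta x_k$,
$$x_N^{\rm T}z_N-\xi^{\rm T}z_s=\sum_{k=s}^{N-1}x_{k+1}^{\rm T}\Delta z_k .\tag{8}$$
For $C>0$, let $\Omega_C$ be the event that the supremum in Definition 2 is at most $C$. The vector $\eta_k\triangleq x_{k+1}\mathbf 1\{\|x_{k+1}\|\le C\}$ is $\mathcal F_k$-measurable and equals $x_{k+1}$ on $\Omega_C$. Splitting $\Delta z_k$ into its conditional mean and a martingale difference gives
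$$\mathbb E\Big|\sum_{k=s}^{N-1}\eta_k^{\rm T}\Delta z_k\Big|\le C\varepsilon_s,\qquad \varepsilon_s\triangleq\sum_{k\ge s}\mathbb E\|\mathbb E_k\Delta z_k\|+\Big(\sum_{k\ge s}\mathbb E\|\Delta z_k\|^2\Big)^{1/2}.$$
Since $x_N^{\rm T}z_N\to0$ almost surely, (8) and Fatou's lemma yield $\mathbb E[\mathbf 1_{\Omega_C}|\xi^{\rm T}z_s|]\le C\varepsilon_s$. Since $\varepsilon_s\to0$, a second application gives $\xi^{\rm T}z_\infty=0$ almost surely on $\Omega_C$. Letting $C\to\infty$ and letting $\xi$ range over a basis proves *iii)*.

Now assume *iii)*. We prove *i)* in three steps.

*Step 1: The value function.* Conditional expectations of random elements of $\mathcal V$ are taken using regular conditional distributions. They therefore belong to $\mathcal V$ and may be evaluated at $\mathcal F_k$-measurable arguments. For each horizon $N$ and all $k<N$, define
$$V_{N,N}(X)\triangleq\|X\|_{\rm F}^2,\qquad W_{k,N}\triangleq\mathbb E_kV_{k+1,N},\qquad V_{k,N}\triangleq\mathcal M_{P_k}W_{k,N}.$$
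Starting from $X_s=I$, let $\gamma_k$ be the smallest minimizer of $W_{k,N}((I-\gamma P_k)X_k)$ over $[0,2]$, and let $X_{k+1}=(I-\gamma_kP_k)X_k$. These step sizes are adapted, and $\mathbb E_kV_{k+1,N}(X_{k+1})=V_{k,N}(X_k)$. Hence they achieve
$$\mathbb E\|\Phi(N,s)\|_{\rm F}^2=\mathbb EV_{s,N}(I).\tag{9}$$

Since $V_{N,N+1}\le V_{N,N}$, backward induction shows that $V_{k,N}$ is nonincreasing in $N$. By equicontinuity, it converges uniformly on the unit ball to some $V_k\in\mathcal V$. Dominated convergence gives
$$V_k=\mathcal M_{P_k}W_k\le W_k,\qquad W_k\triangleq\mathbb E_kV_{k+1}.\tag{10}$$

*Step 2: Construction of zero-regret sequences.* Let $m_k\triangleq m(V_k^q)$ and $Z_k\triangleq Z(V_k^q)$. Then $0\le m_k\le\bar m\triangleq\int\|X\|_{\rm F}^{2q}{\rm d}\Gamma$, and $\|Z_k\|\le2q\bar m$. By Jensen's inequality and (10),
$$g_k\triangleq\mathbb E_k[V_{k+1}^q]-V_k^q\ge W_k^q-V_k^q\ge0 .$$
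The function $g_k$ is continuous and homogeneous of degree $2q$. Thus (6) gives
$$\|\mathbb E_k\Delta Z_k\|=\|Z(g_k)\|\le2q\,m(g_k)=2q\,\mathbb E_k\Delta m_k .$$
Consequently, $\mathbb Em_k$ is nondecreasing and $\sum_k\mathbb E\|\mathbb E_k\Delta Z_k\|\le2q\bar m$.

Choose a smooth, compactly supported $f$ that vanishes on $(-\infty,0]$ and is positive on $(0,2q\bar m]$. By (10) and Lemma 1, $P_kf(Z_k)=0$. Together with Lemma 2, this shows that every column of $(f(Z_k))$ is a zero-regret sequence with finite predictable length.

*Step 3: The value function vanishes.* By *iii)*, $f(Z_k)\to0$ almost surely. Since $m_k\le\lambda_{\max}(Z_k)\le2q\bar m$, the choice of $f$ forces $m_k\to0$ almost surely. Hence $\mathbb Em_k\to0$. But $\mathbb Em_k$ is nonnegative and nondecreasing, so it is zero for every $k$. By continuity, $V_k\equiv0$ almost surely.

It follows that, for every $s$, the right side of (9) tends to zero as $N\to\infty$. Set $N_1=0$, and choose $N_{i+1}>N_i$ such that $\mathbb EV_{N_i,N_{i+1}}(I)\le2^{-i}$. Use the step sizes of Step 1 on each of these intervals. Proposition 1 then yields *i)*. □

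The interval $[0,2]$ can be replaced by $(0,2)$. Replacing $\gamma_k$ by $\gamma_k+2^{-k-1}(1-\gamma_k)$ changes $\Phi(k,s)$ by at most $2^{-s}$. Since all factors have norm at most 1, GAS is preserved.

For deterministic costs, the criterion can be expressed through convex programs. For $1\le i\le n$, define
$$\ell_i(s,N)\triangleq\inf\Big\{\sum_{k=s}^{N-1}\|\Delta z_k\|:\ A_kz_k=0,\ e_i^{\rm T}z_k=1,\ s\le k\le N\Big\},$$
where $e_i$ is the $i$th coordinate vector and $\inf\varnothing=\infty$.

*Corollary 1:* For deterministic costs, the following statements are equivalent.

*i)* Some $(\gamma_k)\subset[0,2]$ makes $x^*$ a GAS equilibrium of (2).

*ii)* Every zero-regret sequence of finite length converges to $x^*$.

*iii)* For all $i$ and $s$, $\lim_{N\to\infty}\ell_i(s,N)=\infty$.

*Proof.* The equivalence of *i)* and *ii)* is Theorem 1. If a sequence violates *ii)*, divide a tail of it by a coordinate whose limit is nonzero. The result has finite length, so *iii)* fails.

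Conversely, $\ell_i(s,N)$ is nondecreasing in $N$. If *iii)* fails, there are therefore feasible paths $z^N$ of uniformly bounded length. If $z_s^N$ is bounded along a subsequence, a diagonal argument gives an infinite feasible path of finite length. Otherwise, a limit point of $z_s^N/\|z_s^N\|$ lies in $\mathcal N(A_k)$ for all $k\ge s$ and gives a constant path. Either path, extended by zero for $k<s$, violates *ii)*. □

For independent costs, only deterministic paths need to be tested, and foresight does not affect whether stabilizing step sizes exist.

*Corollary 2:* Let $A_0,A_1,\dots$ be independent. Then the following statements are equivalent.

*i)* The statements of Theorem 1 hold for $\mathcal F_k=\sigma(A_0,\dots,A_k)$.

*ii)* They hold for some filtration satisfying **A2**.

*iii)* Every deterministic sequence $(v_k)$ of finite length such that $\sum_k\mathbb E\|P_kv_k\|<\infty$ converges to zero.

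*Proof.* Clearly *i)* implies *ii)*. For $(v_k)$ as in *iii)*, the sequence $z_k=v_k-P_kv_k$ is bounded and has zero regret and finite expected length. It satisfies (4) for every admissible filtration and has the same limit as $(v_k)$. Thus *ii)* implies *iii)*.

Assume *iii)*, and apply Steps 1 and 2 above with the filtration in *i)*. By independence, each $W_k$ is deterministic, and $W_{k-1}=\mathbb EV_k\le W_k$. Let $\bar Z_k\triangleq Z(W_k^q)$. By (6) and $\mathbb E[V_k^q]\ge W_{k-1}^q$, both $\|\bar Z_k-\bar Z_{k-1}\|$ and $\mathbb E\|\bar Z_k-Z_k\|$ are bounded by the summable sequence
$$2q\left[m(W_k^q)-m(W_{k-1}^q)\right].$$
Since $Z\mapsto f(Z)$ is Lipschitz and $P_kf(Z_k)=0$, statement *iii)* applies to the columns of $f(\bar Z_k)$. As in Step 3, $m(W_k^q)\to0$. Monotonicity gives $V_k\equiv W_k\equiv0$, and the last paragraph of Step 3 proves *i)*. □

## IV. Short Steps and Online Rules

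The rule in Theorem 1 is obtained by dynamic programming and requires the law of the data. It also uses steps up to twice as long as the bound
$$0\le\mu_k\le1/L_k\tag{11}$$
imposed in [1]. We now consider (1) under (11), for an arbitrary deterministic sequence satisfying **A1**. For $p\ge1$, consider the following condition, which becomes stronger as $p$ increases.

**C$_p$.** *Every sequence with bounded regret and finite $p$-variation converges to $x^*$.*

For $\Sigma\in\mathbf S^n$, define $H_k(\Sigma)\triangleq(I-B_k)\Sigma(I-B_k)$. Since $0\le B_k\le I$,
$$\|B_k^{1/2}H_k(\Sigma)\|_{\rm F}^2\le\|B_k^{1/2}\Sigma\|_{\rm F}^2\le\|\Sigma\|_{\rm F}^2-\|H_k(\Sigma)\|_{\rm F}^2 .\tag{12}$$
The second inequality follows from $\|H_k(\Sigma)\|_{\rm F}\le\|(I-B_k)\Sigma\|_{\rm F}$ and $(I-B_k)^2\le I-B_k$.

*Theorem 2:* If **C$_2$** holds, then there exist $\mu_k\in\{0,1/L_k\}$ such that $x^*$ is a GAS equilibrium of (1).

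*Proof.* Let $\mathcal Q_k$ be the closed convex hull of the matrices $\Phi(N,k)^{\rm T}\Phi(N,k)$, taken over all $N\ge k$ and all such step sizes. Then $\mathcal Q_k$ contains $\mathcal Q_{k+1}$ and $H_k(\mathcal Q_{k+1})$. Let $Q_k$ be its element of least Frobenius norm, so that $\|Q_k\|_{\rm F}^2\le n$. For $l>k$, the projection theorem and (12) give
$$\|Q_l-Q_k\|_{\rm F}^2\le\|Q_l\|_{\rm F}^2-\|Q_k\|_{\rm F}^2,\qquad\|B_k^{1/2}Q_{k+1}\|_{\rm F}^2\le\|Q_{k+1}\|_{\rm F}^2-\|Q_k\|_{\rm F}^2 .$$
Thus the columns of $(Q_{k+1})$ have finite 2-variation and bounded regret, and **C$_2$** implies that $Q_k\to0$. Since $\|Q_k\|_{\rm F}$ is nondecreasing, every $Q_k$ is zero. By linearity of the trace, the infimum of $\|\Phi(N,k)\|_{\rm F}^2$ over horizons and step sizes is zero for every $k$. Proposition 1 completes the proof. □

These step sizes depend on future costs. To obtain an online rule, we construct the test sequence causally.

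Let $u^*$ be a point of a Euclidean space, and let $G_k$ be maps on that space satisfying $\|G_k(u)-u^*\|\le\|u-u^*\|$. Fix $\delta>0$ and the probability weights
$$\pi_0\triangleq\frac12,\qquad\pi_j\triangleq\frac1{2j(j+1)},\quad j\ge1 .$$
The *anchored iteration* starts from $u_0$, with anchors $a_{j,0}=u_0$ for all $j\ge1$, and is given by
$$\hat u_k=G_k(u_k),\qquad S_k=\{j\ge1:\ 2^j\le k,\ \|\hat u_k-a_{j,k}\|>2^{-j}\delta\},\tag{13}$$
$$u_{k+1}=\frac{\pi_0\hat u_k+\sum_{j\in S_k}\pi_ja_{j,k}}{\pi_0+\sum_{j\in S_k}\pi_j},\qquad a_{j,k+1}=\begin{cases}u_{k+1},&j\in S_k,\\a_{j,k},&j\notin S_k.\end{cases}\tag{14}$$
Only $O(\log k)$ anchors differ from $u_0$ at step $k$.

Averaging with one periodically reset anchor is used in the Lookahead optimizer [16]. Bounding $p$-variation by counting oscillations at dyadic scales is standard in martingale theory [17], and mixtures over such scales are used in pathwise finance [18].

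*Lemma 3:* Let $D\triangleq\|u_0-u^*\|$ and $d_k\triangleq\|u_k-u^*\|^2-\|\hat u_k-u^*\|^2$. Then the following statements hold.

*i)* All iterates and anchors lie within distance $D$ of $u^*$, and $\sum_kd_k\le2D^2$.

*ii)* Each $j$ belongs to only finitely many sets $S_k$, and $u_{k+1}-\hat u_k\to0$.

*iii)* $(\hat u_k)$ has finite $p$-variation for every $p>2$.

*Proof.* Take $u^*=0$. The first claim follows from convexity of the ball. Define
$$\Psi_k\triangleq\pi_0\|u_k\|^2+\sum_{j\ge1}\pi_j\|a_{j,k}\|^2,$$
so that $\Psi_0=D^2$. Replacing points $b_i$, whose weights $\pi_i$ have sum $\sigma\le1$, by their weighted mean lowers $\sum_i\pi_i\|b_i\|^2$ by $\sigma^{-1}\sum_{i<j}\pi_i\pi_j\|b_i-b_j\|^2$. Keeping only the pairs that involve $\hat u_k$ gives
$$\Psi_k-\Psi_{k+1}\ge\tfrac12d_k+\tfrac12\sum_{j\in S_k}\pi_j4^{-j}\delta^2 .$$
Summation proves *i)* and shows that $r_j\triangleq|\{k:j\in S_k\}|$ satisfies
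$$r_j\le4j(j+1)4^jD^2/\delta^2 .\tag{15}$$
In particular, $\sum_{j\in S_k}\pi_j\to0$, which proves *ii)*.

To prove *iii)*, let $k_0<k_1<\cdots$. Suppose that $k_i\ge2^j$ and that $j\notin S_k$ for all $k\in[k_i,k_{i+1}]$. Then anchor $j$ is constant on this interval, and (13) gives $\|\hat u_{k_{i+1}}-\hat u_{k_i}\|\le2^{1-j}\delta$. Hence at most $2^j+2r_j$ increments exceed $2^{1-j}\delta$. Grouping the increments by size,
$$\sum_i\|\hat u_{k_{i+1}}-\hat u_{k_i}\|^p\le(2D)^p(2+2r_1)+\sum_{j\ge2}(2^{2-j}\delta)^p(2^j+2r_j).$$
By (15), the right side is finite for $p>2$. □

The online rule operates in phases $i=1,2,\dots$. In phase $i$, with $k$ counted from the start of the phase, it proceeds as follows.

1. Run (13)–(14) in $(\mathbf S^n,\|\cdot\|_{\rm F})$ with $G_k=H_k$, $u_0=I$, and $\delta=2^{-i}/\sqrt n$.
2. Draw a mode $\iota_0\in\mathbb N_0$ from $\pi$. At step $k$, use $\mu_k=1/L_k$ if $\iota_k=0$, and $\mu_k=0$ otherwise.
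3. If $\iota_k\in\{0\}\cup S_k$, draw $\iota_{k+1}$ independently from $\pi$ conditioned on $\{0\}\cup S_k$. Otherwise, set $\iota_{k+1}=\iota_k$.
4. Begin the next phase at the first $k$ for which $\tau_k\triangleq\operatorname{tr}\big(\pi_0u_k+\sum_{j\ge1}\pi_ja_{j,k}\big)\le2^{-i}$.

The next result answers **P2**.

*Theorem 3:* For every deterministic cost sequence that satisfies **A1** and satisfies **C$_p$** for some $p>2$, this rule makes $x^*$ an almost surely GAS equilibrium of (1).

*Proof.* Condition **C$_p$** is inherited by every tail of the cost sequence, so it suffices to study one phase. Let $\Phi_k$ be the transition matrix of (1) from the start of the phase. The sets $S_k$ are deterministic. We claim that
$$\mathbb E\big[\Phi_k\Phi_k^{\rm T}\mathbf 1\{\iota_k=0\}\big]=\pi_0u_k,\qquad\mathbb E\big[\Phi_k\Phi_k^{\rm T}\mathbf 1\{\iota_k=j\}\big]=\pi_ja_{j,k},\quad j\ge1 .$$
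This holds for $k=0$. The gradient step replaces $u_k$ by $\hat u_k$ in the first identity and leaves the others unchanged. Redrawing the mode distributes the sum over $\{0\}\cup S_k$ in proportion to $\pi$, which is (14). The claim follows by induction, and thus $\mathbb E\|\Phi_k\|_{\rm F}^2=\tau_k$.

Suppose that the phase never ends. By (12) and Lemma 3 with $u^*=0$, the columns of $(\hat u_k)$ have bounded regret and finite $p$-variation. Hence $\hat u_k\to0$. Statement *ii)* of Lemma 3 and (13) then give $u_k\to0$ and $\limsup_k\|a_{j,k}\|_{\rm F}\le2^{-j}\delta$. Since the anchors are uniformly bounded,
$$\limsup_{k\to\infty}\tau_k\le\sqrt n\,\delta\sum_{j\ge1}\pi_j2^{-j}<2^{-i},$$
which contradicts the stopping rule. Thus every phase ends at a finite deterministic time, and Proposition 1 applies. □

The rule does not use $p$, but it stores $O(\log k)$ matrices. If averaging of iterates is allowed, matrices and randomization can both be avoided, and the costs need not be quadratic.

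*Theorem 4:* Let the costs $J_k$ be convex, with $L_k$-Lipschitz gradients and common minimizer $x^*$, where $L_k>0$. Apply (13)–(14) in $\mathbb R^n$ with $G_k(x)=x-\nabla J_k(x)/L_k$. Then $(\hat u_k)$ has bounded regret and finite $p$-variation for every $p>2$. In particular, $\hat u_k\to x^*$ whenever **C$_p$** holds for some $p>2$.

*Proof.* Smoothness and convexity give
$$J_k(G_k(x))-J_k(0)\le\nabla J_k(x)^{\rm T}x-\frac{\|\nabla J_k(x)\|^2}{2L_k}=\frac{L_k}2\left(\|x\|^2-\|G_k(x)\|^2\right).$$
The left side is nonnegative, so Lemma 3 applies. The sum (3) is at most $\frac12\sum_kd_k\le D^2$. □

Theorem 4 is pathwise, so it also applies when the costs are generated in closed loop. We next relate the conditions above to Gramians.

*Corollary 3:* For deterministic costs satisfying **A1**, let $(U_j)$ be a partition of $\mathbb N_0$ into consecutive finite intervals of arbitrary lengths, and define
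$$\alpha_j\triangleq\lambda_{\min}\Big(\frac1{|U_j|}\sum_{k\in U_j}B_k\Big).$$
If $\sum_j\alpha_j^{1/2}=\infty$, then the statements of Corollary 1 hold. If $p\ge2$ and $\sum_j\alpha_j^{p/2}=\infty$, then **C$_p$** holds.

*Proof.* Let $(z_k)$ have finite $p$-variation and a nonzero limit. With $s=\min U_j$, there exists $k\in U_j$ such that
$$\alpha_j^{1/2}\|z_s\|\le\|B_k^{1/2}z_s\|\le\|z_k-z_s\|+\|B_k^{1/2}z_k\|.$$
The first term on the right is $p$-summable in $j$. The second vanishes under zero regret and is square summable under bounded regret. Thus $\sum_j\alpha_j^{p/2}<\infty$ if $p=1$ and the regret is zero, or if $p\ge2$ and the regret is bounded. □

For comparison, the hypothesis of [1, Theorem 1] requires a partition with $\sup_j|U_j|<\infty$ and $\liminf_j\alpha_j>0$. For bounded windows with $\alpha_j=j^{-a}$, tests that are linear in $\alpha_j$ reach $a=1$, whereas Corollary 3 reaches $a=2$ for (2). This gain is reminiscent of over-relaxation for consistently ordered linear systems [19]. The online rule covers every $a<1$, for windows of any length and without knowledge of the partition.

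## V. Examples

In each example, $n=2$ and $J_k(x)=\frac12(\phi_kx)^2$, where $\phi_k=[\,1\ \ {-\theta_k}\,]$ and $(\theta_k)$ is bounded, almost surely so in the random examples. Iterations (1) and (2) then coincide. Write $z_k=[\,w_k\ \ c_k\,]^{\rm T}$. Zero regret means that $w_k=\theta_kc_k$, and bounded regret means that $\sum_k(w_k-\theta_kc_k)^2<\infty$. In either case, a convergent sequence has a nonzero limit exactly when $\lim_kc_k\ne0$.

For deterministic $(\theta_k)$, Corollary 1 therefore shows that stabilizing step sizes exist if and only if
$$\sum_k|\theta_{k+1}-\theta_k|=\infty .\tag{16}$$
If $\theta_{2j}=0$, $\theta_{2j+1}=\delta_j\in(0,1]$, and $U_j=\{2j,2j+1\}$, then $\alpha_j$ is comparable to $\delta_j^2$. Hence the exponent $1/2$ in Corollary 3 cannot be lowered.

**Example 1.** Let $\theta_k=(k+1)^{-1/2}$. Then $\sum_k(\phi_kv)^2=\infty$ for every $v\ne0$. Thus $\lambda_{\min}(\sum_{k\le N}A_k)\to\infty$, and RLS converges. However, (16) fails, so no range-restricted method identifies $x^*$ stably. ◇

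**Example 2.** For $j=2,3,\dots$, let $(\theta_k)$ consist of $2^j$ zeros followed by $2^j$ copies of $\delta_j\triangleq1/(\sqrt j\ln j)$. By (16), stabilizing step sizes exist.

None of them satisfies (11). Under (11), the product over a run with value $\theta$ has the form $I-\gamma P$ with $\gamma\in[0,1]$. This matrix is entrywise nonnegative, and its $(2,2)$ entry is at least $(1+\theta^2)^{-1}$. Hence the $(2,2)$ entry of $\Phi(k,0)$ is at least $\prod_j(1+\delta_j^2)^{-1}>0$.

On the other hand, **C$_p$** holds for every $p<2$. Under bounded regret, each run of length $2^j$ contains an index at which $|w_k-\theta_kc_k|=O(2^{-j/2})$. Finite $p$-variation and $\lim_kc_k\ne0$ would then imply $\sum_j\delta_j^p<\infty$, which is false. Thus the exponent in Theorem 2 is sharp. ◇

**Example 3.** Let $\theta_k=\sum_{i=1}^k\epsilon_i/i$, where the $\epsilon_i$ are independent uniform signs. For the online filtration, $[\,\theta_k\ \ 1\,]^{\rm T}$ is a zero-regret martingale satisfying (4). By Theorem 1, no online step sizes give almost sure GAS.

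Now allow one step of look-ahead, so that $\theta_{k+1}$ is $\mathcal F_k$-measurable. Every zero-regret sequence satisfying (4) obeys
$$c_k\Delta\theta_k=\mathbb E_k\Delta w_k-\theta_{k+1}\mathbb E_k\Delta c_k .$$
Hence $\sum_k|c_k|/(k+1)<\infty$ almost surely, which forces $\lim_kc_k=0$. By Theorem 1, stabilizing step sizes now exist. Thus independence cannot be dropped from Corollary 2. ◇

**Example 4.** Let $(b_t)$ be a standard Brownian motion. Almost surely, its 2-variation, defined as a supremum over all partitions, is infinite on every nondegenerate interval [20]. By continuity of the paths, we can choose deterministic times $t_k\uparrow1$ such that, for each $i$, the samples in $[1-2^{-i},1-2^{-i-1}]$ have 2-variation at least 1 with probability at least $1-2^{-i}$. By the Borel–Cantelli lemma, $\theta_k\triangleq b_{t_k}$ almost surely has infinite 2-variation.

It follows that **C$_2$** holds almost surely. Indeed, square-summable sequences have finite 2-variation. If $(z_k)$ has bounded regret and finite 2-variation, then $(\theta_kc_k)$ has finite 2-variation, which is possible only if $\lim_kc_k=0$.

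Consider any rule that chooses $\mu_k\in\mathbb R$ as a measurable function of $A_0,\dots,A_k$ and an independent random seed. For the corresponding filtration, $[\,\theta_k\ \ 1\,]^{\rm T}$ is a zero-regret martingale satisfying (4). By Theorem 1, the rule fails to give GAS with positive probability. By Fubini's theorem, it fails with positive probability on some deterministic sequence satisfying **C$_2$**. Thus no online step-size rule extends Theorem 3 to $p=2$, even without the restriction (11). ◇

## VI. Conclusion

The normalized gradient iteration admits stabilizing step sizes exactly when every zero-regret sequence of finite predictable length converges to the true parameters. The criterion holds in every dimension, for every rank, and for every information pattern. It also shows that scalar step sizes in $(0,2)$ identify the parameters whenever any stable range-restricted method does. For the unnormalized iteration with short steps, **C$_2$** suffices when the costs are known in advance, and **C$_p$** for some $p>2$ suffices online. Both exponents are sharp.

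When $A_k$ has distinct nonzero eigenvalues, the criterion of Theorem 1 remains necessary for (1), but sufficiency is proved only for (2). An exact criterion for (1) in that case, efficient computation of the step sizes in Theorem 1, and the treatment of measurement noise remain open.
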